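# The Cost of Pure Bundling under Precise Seller Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells several goods to a buyer with additive, strictly positive valuations, about which she observes $n$ i.i.d. signals from a smooth, identified family. Frick, Iijima and Ishii showed that her loss from using pure bundling instead of the optimal mechanism is $o(\sqrt{\ln n/n})$. I show that, conditional on an interior type $\theta$, this loss has exact order $n^{-\kappa(\theta)}(\ln n)^{-2}$. The exponent $\kappa(\theta)>1/2$ is an explicit function of $\theta$ and the Fisher information $I(\theta)$; when it is infinite, the loss vanishes faster than every power of $n$. Ex ante, if the type space has a regular boundary, the loss is $n^{-\min\kappa+o(1)}$ when $\min\kappa<1$ and $O(\ln n/n)$ otherwise. At interior types with finite $\kappa(\theta)$, adding one lottery recovers a constant share of the loss, while deterministic menus recover a vanishing share if $I(\theta)\theta$ has at least three distinct entries.

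## 1 Introduction

Optimal mechanisms for selling several goods are rarely known, and the known ones can involve large menus of lotteries. It is therefore important to know how much a seller gives up under *pure bundling*, that is, by posting one price for all goods together.

Frick, Iijima and Ishii (2026), henceforth FII, study this question for a seller who observes $n$ signals about the buyer's valuations. Their main theorem says that pure bundling and the optimal mechanism both fall short of the first-best by $(1+o(1))\lambda^G\sqrt{\ln n/n}$, for an explicit constant $\lambda^G$. Separate sales has a larger constant. Hence the *bundling loss*, the revenue difference between the optimal mechanism and pure bundling, is $o(\sqrt{\ln n/n})$. Conditional on an interior type, their proof gives $O(n^{-1/2})$.

These bounds leave open whether the bundling loss is smaller than the first-best gap by more than a logarithmic factor. FII close by asking for estimates of the second-order terms, and for a comparison of pure bundling with slightly richer menus. This paper addresses both questions in their baseline model.

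The main result (Theorem 1) is that, conditional on an interior type $\theta$, the bundling loss has exact order

$$\frac{n^{-\kappa(\theta)}}{(\ln n)^2},\qquad \kappa(\theta)=\frac{1}{2S(\theta)}.$$

Here $S(\theta)\in[0,1)$ is the limiting share of the posterior variance of the grand bundle's value that is explained by the buyer's *relative* valuations. If $S(\theta)=0$, the loss vanishes faster than every power of $n$. In all cases it is smaller than the first-best gap by a power of $n$.

If the type space has a regular boundary (convexity suffices), the ex-ante loss is $n^{-\min\kappa+o(1)}$ when $\min\kappa<1$. Otherwise it is $O(\ln n/n)$, the square of the first-best gap. An example shows that the last bound cannot in general be improved beyond logarithms. Under the same boundary condition I obtain the second-order term in FII's expansion. It is the same for pure bundling and the optimal mechanism.

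Theorem 2 asks which menus recover the loss at interior types with $\kappa(\theta)<\infty$. One lottery, offered next to the grand bundle, recovers a constant share. Deterministic menus have their own explicit exponent. It equals $\kappa(\theta)$ with two goods, but is strictly larger whenever $I(\theta)\theta$ has three or more distinct entries.

The proof rests on three ideas, described in Section 4.

First, the total-variation error in the Bernstein–von Mises theorem is of order $n^{-1/2}$, which exceeds the quantity being estimated. I instead approximate the gradient of the log posterior, on a ball whose complement has negligible probability.

Second, the seller gains from leaving rent to a type only if that type lies beyond the mode of her belief along its ray from the origin. Improvements on bundling come from types who have this property and are nevertheless excluded. Their probability is $n^{-\kappa}$ up to logarithms.

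Finally, no mechanism gains more. A Gaussian Poincaré inequality shows that it is almost costless to sell the grand bundle to all typical types. An explicit transport map then offsets every profitable rent against a costly one, up to an error of the claimed order.

### 1.1 Related Literature

FII is the closest work. The model, the first-order rates and the analysis of single-good pricing are theirs, and Lemma A.1 carries their pricing calculation one term further. So is the idea of measuring losses in additional signals, in the spirit of Bulow and Klemperer (1996). They bound the optimal revenue through a relaxed problem with one-dimensional types. Section 4.3 explains why a different argument is needed here.

Writing revenue as the integral of the buyer's utility against a signed measure is standard (Armstrong 1996; Rochet and Choné 1998; Manelli and Vincent 2006). Bounding it by transporting the positive part of that measure to the negative part is the method of Daskalakis, Deckelbaum and Tzamos (2017). I use an approximate version of it. The lower bounds perturb a menu locally, as in McAfee, McMillan and Whinston (1989). That lotteries can beat deterministic menus is well known (Thanassoulis 2004; Pavlov 2011).

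Conditions for exact optimality of pure bundling appear in Daskalakis et al. (2017), Haghpanah and Hartline (2021) and Zhong (2026). Haghpanah and Hartline's condition concerns how relative valuations vary with the value of the grand bundle, and $S(\theta)$ is a local measure of that dependence. Schmalensee (1984) studies bundling under Gaussian demand. Armstrong (1999) and Bakos and Brynjolfsson (1999) let the number of goods grow, whereas here it is fixed.

## 2 Setting

The model is FII's. There is a set $G$ of $d\ge2$ goods, which are worthless to the seller. A buyer of type $\theta$ values bundle $B\subseteq G$ at $\theta_B:=\mathbf 1^B\cdot\theta$, where $\mathbf 1^B$ is the indicator vector of $B$ and $\mathbf 1:=\mathbf 1^G$. The type has prior density $h$, whose support is a compact set $\Theta\subset\mathbb R^d_{++}$ with nonempty interior. The seller sees signals $x^n=(x_1,\dots,x_n)$, which given $\theta$ are i.i.d. with law $P_\theta$ and density $f(\cdot,\theta)$.

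She then chooses a mechanism, which assigns to each type a vector $q(\theta)\in[0,1]^d$ of allocation probabilities and a payment $p(\theta)$. Incentive compatibility and individual rationality require

$$q(\theta)\cdot\theta-p(\theta)\ \ge\ \max\{0,\ q(\theta')\cdot\theta-p(\theta')\}\qquad\text{for all }\theta,\theta'.$$

For a belief $Q$, let $R^i(Q)$ be the supremum of expected revenue over the class $i$ of mechanisms:

- SB: all mechanisms;
- bd: one price for $G$;
- sep: one price for each good;
- mix: any menu of deterministic bundles;
- nest: a menu consisting of $G$ and one other bundle;
- lot: a menu consisting of $G$ and one lottery.

The buyer can always take nothing at price zero. Write $R^i_{x^n}$ for the value at the posterior, $R^i_n:=\mathbb E[R^i_{x^n}]$, and $R^{\rm FB}:=\mathbb E[\theta_G]$. Let $\mathbb E_\theta$ denote the expectation over signals generated by type $\theta$.

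**Assumption 1.** The densities $f(\cdot,\theta)$ are defined for $\theta$ in a neighborhood of $\Theta$, and:

1. $h$ is strictly positive and Lipschitz on $\Theta$.
2. $f$ is strictly positive and $C^2$ in $\theta$. The Hessian $\nabla_\theta^2\ln f(x,\theta)$ is bounded, and is Lipschitz in $\theta$ uniformly in $x$.
3. The Fisher information $I(\theta):=-\int\nabla^2_\theta\ln f(x,\theta)\,dP_\theta(x)$ is positive definite on $\Theta$.
4. $P_\theta\ne P_{\theta'}$ for distinct $\theta,\theta'\in\Theta$.

Parts 1–3 are implied by FII's assumptions. FII also rely on part 4. I list it separately because part 3 gives only local identification.

The next condition is not in FII and is used only for ex-ante statements. It holds if $\Theta$ is convex or has a Lipschitz boundary.

**Assumption 2.** The prior probability that $\theta$ lies within distance $r$ of $\partial\Theta$ is $O(r)$ as $r\to0$.

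## 3 Main Result

### 3.1 Order of the Bundling Loss

For a strictly positive vector $m$ and a positive definite matrix $J$, define

$$S(m,J):=1-\frac{(\mathbf 1\cdot m)^2}{(\mathbf 1\cdot J\mathbf 1)(m\cdot J^{-1}m)},\qquad \kappa(m,J):=\frac1{2S(m,J)}. \tag{1}$$

By Cauchy–Schwarz, $S\in[0,1)$, so $\kappa\in(1/2,\infty]$. Put $\kappa(\theta):=\kappa(\theta,I(\theta)^{-1})$ and $\underline\kappa:=\min_\Theta\kappa(\theta)>1/2$. We have $\kappa(\theta)=\infty$ exactly when all entries of $I(\theta)\theta$ are equal.

To interpret (1), take the belief $\mathcal N(m,J/n)$. The value of the grand bundle has variance $\mathbf 1\cdot J\mathbf 1/n$. If the seller also learned that the type is proportional to $m$, this would fall to $(\mathbf 1\cdot m)^2/(n\,m\cdot J^{-1}m)$. The proportional reduction is $S$.

Following FII, let $\lambda^B(\theta):=(\mathbf 1^B\cdot I(\theta)^{-1}\mathbf 1^B)^{1/2}$ and $\lambda^B:=\mathbb E[\lambda^B(\theta)]$. Define also

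$$\chi^B:=\mathbb E\left[\lambda^B(\theta)\left(1+\ln\frac{\theta_B}{\sqrt{2\pi}\,\lambda^B(\theta)}\right)\right].$$

Write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$.

**Theorem 1.** *Let Assumption 1 hold.*

*(1) For every $\theta\in\operatorname{int}\Theta$ with $\kappa(\theta)<\infty$,*

$$\mathbb E_\theta\big[R^{\rm SB}_{x^n}-R^{\rm bd}_{x^n}\big]\asymp\frac{n^{-\kappa(\theta)}}{(\ln n)^2}.$$

*If $\theta\in\operatorname{int}\Theta$ and $\kappa(\theta)=\infty$, the left side is $O(n^{-k})$ for every $k$.*

*(2) Let Assumption 2 also hold. If $\underline\kappa<1$, then*

$$R^{\rm SB}_n-R^{\rm bd}_n\asymp\frac{\mathbb E[n^{-\kappa(\theta)}]}{(\ln n)^2}=n^{-\underline\kappa+o(1)}.$$

*If $\underline\kappa\ge1$, then $R^{\rm SB}_n-R^{\rm bd}_n=O(\ln n/n)$.*

*(3) Let Assumption 2 also hold. For $i\in\{{\rm SB},{\rm bd}\}$,*

$$R^{\rm FB}-R^i_n=\lambda^G\sqrt{\frac{\ln n}{n}}+\frac{\chi^G}{\sqrt{n\ln n}}+O\left(\frac1{\sqrt n\,(\ln n)^{3/2}}\right).$$

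*The same holds for $i={\rm sep}$, with coefficients $\sum_g\lambda^{\{g\}}$ and $\sum_g\chi^{\{g\}}$.*

The leading terms in part 3 are FII's Theorem 1. By part 2, no term of order $n^{-1/2}(\ln n)^{-k}$ can distinguish pure bundling from the optimal mechanism, however large $k$ is.

**Example 1.** Let there be two goods and signals $\mathcal N(\theta,\Sigma)$. If $\Sigma$ is the identity, then

$$\kappa(\theta)=\frac{\theta_1^2+\theta_2^2}{(\theta_1-\theta_2)^2}.$$

If instead $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ and $\theta_1=\theta_2$, then

$$\kappa(\theta)=\frac12\left(\frac{\sigma_1^2+\sigma_2^2}{\sigma_1^2-\sigma_2^2}\right)^2.$$

So every exponent in $(1/2,\infty]$ occurs. The symmetric specifications in FII's numerical illustration all have $\kappa=\infty$. ▲

The ex-ante bound stops near $1/n$ because of the boundary of $\Theta$. With probability of order $n^{-1/2}$ the posterior is a truncated Gaussian, and bundling can then perform much worse.

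**Proposition 1.** *There is a two-good environment satisfying Assumptions 1 and 2 in which $\underline\kappa>2$ and $R^{\rm SB}_n-R^{\rm bd}_n\ge c/(n\ln n)$ for some $c>0$ and all large $n$.*

### 3.2 Gaussian Environment and the Value of Additional Signals

Let $k_n$ be the least $k\ge0$ with $R^{\rm bd}_{n+k}\ge R^{\rm SB}_n$. FII's theorem gives $k_n=o(n)$. They also study the deterministic beliefs $Q_n(\theta):=\mathcal N(\theta,I(\theta)^{-1}/n)$.

**Corollary 1.** *Let Assumption 1 hold.*

*(1) Under Assumption 2, $k_n=n^{3/2-\underline\kappa+o(1)}$ if $\underline\kappa<1$, and $k_n=O(\sqrt n\ln n)$ otherwise.*

*(2) For $\theta\in\Theta$, we have $R^{\rm bd}(Q_{n+1}(\theta))>R^{\rm SB}(Q_n(\theta))$ for all large $n$ if and only if $\kappa(\theta)\ge3/2$.*

For instance, take the Gaussian environment with two goods and $I(\theta)$ the identity. One more signal is eventually worth more than the optimal mechanism exactly when the larger valuation is at most $3+2\sqrt2$ times the smaller.

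## 4 Main Ideas behind Theorem 1

Section 4.1 reduces the theorem to a statement about a class of beliefs. Sections 4.2 and 4.3 describe the lower and upper bounds informally. Full proofs are in the Appendix. From now on,

$$\varepsilon:=n^{-1/2},\qquad \ell:=\sqrt{\ln n}.$$

The standard normal density, in any dimension, is $\varphi$. The one-dimensional cdf is $\Phi$.

### 4.1 Reduction to Regular Beliefs

Fix a compact set $\mathcal K$ of pairs $(m,J)$ as in (1), and constants $N\ge3$ and $C_0$. Put $K:=2\sqrt N$ and $D:=\{z\in\mathbb R^d:|z|\le K\ell\}$. Standardize types by writing $\theta=m+\varepsilon J^{1/2}z$. Call a belief $Q$ **regular around** $(m,J)\in\mathcal K$ if $z$ has a density $\rho$ such that:

- (R1) $\rho$ is positive and Lipschitz on $D$, with $|\nabla\ln\rho(z)+z|\le C_0\varepsilon\ell^2$ a.e. on $D$;
- (R2) $\int_{D^c}(1+|\theta|)\rho\,dz\le n^{-N}$.

The belief $\mathcal N(m,J/n)$ is regular for large $n$. So is the posterior, with high probability, away from $\partial\Theta$.

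**Lemma 1.** *Under Assumption 1, for each $N\ge3$ there are $\mathcal K,C_0,C_1$ such that, for all large $n$ and all $\theta\in\Theta$, the following hold with probability at least $1-n^{-N}$ given $\theta$:*

*(a) every maximizer of the likelihood over $\Theta$ is within $C_1\varepsilon\ell$ of $\theta$;*

*(b) if $\operatorname{dist}(\theta,\partial\Theta)>C_1\varepsilon\ell$, the posterior is regular around $(m,I(\theta)^{-1})$ for some $m$ with $|m-\theta|\le C_1\varepsilon\ell$.*

**Proposition 2.** *Given $\mathcal K,N,C_0$, there are $c,C>0$ such that the following holds for all large $n$. If $Q$ is regular around $(m,J)$ and $\kappa=\kappa(m,J)$, then*

$$R^{\rm SB}(Q)-R^{\rm bd}(Q)\le C\ell^{-4}n^{-\min\{\kappa,N-1\}}.$$

*If moreover $\kappa\le N-1$, then $R^{\rm lot}(Q)-R^{\rm bd}(Q)\ge c\,\ell^{-4}n^{-\kappa}$.*

### 4.2 Where Rents Raise Revenue

Two directions matter. Define

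$$\sigma:=|J^{1/2}\mathbf 1|,\qquad e:=\frac{J^{1/2}\mathbf 1}{\sigma},\qquad V:=J^{-1/2}m,\qquad v:=\frac V{|V|}.$$

The grand bundle is worth $m_G+\varepsilon\sigma\,e\cdot z$. Moving along $v$ raises all valuations in proportion to $m$. The angle $\psi$ between $e$ and $v$ satisfies $\cos\psi=m_G/(\sigma|V|)>0$, so $S(m,J)=\sin^2\psi$.

Put $a:=v\cdot z$. Integration by parts shows that giving each type an additional rent $\varepsilon w(z)$ changes revenue by about $|V|\int w\,a\,\varphi$. Rent is thus profitable where $a>0$ and costly where $a<0$.

Optimal bundling excludes roughly the types with $e\cdot z<-\ell$. The excluded types with $a>0$ form a wedge at distance $\ell/\sin\psi$ from the origin. At its tip the density is of order $\exp(-\ell^2/(2\sin^2\psi))=n^{-\kappa}$, and it decays over distances of order $1/\ell$.

One lottery can direct rent into this wedge. In the plane of $e$ and $v$, the relevant area is of order $\ell^{-2}$, and both $w$ and $a$ are of order $\ell^{-1}$ there. This gives the gain $\ell^{-4}n^{-\kappa}$.

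### 4.3 Bounding the Optimal Revenue via Transport

FII's relaxed problem is too generous at this scale. Under $\mathcal N(m,J/n)$, it reveals which line in direction $b:=J\mathbf 1/\sigma^2$ contains the type. Suppose $b$ is strictly positive. By Lemma A.1(iv), separate sales on each line then beat bundling by

$$\frac{\sigma}{\sqrt{n\ln n}}\Big(\sum_g b_g\ln\frac{b_g\,m_G}{m_g}+o(1)\Big),$$

and the sum is positive whenever $\kappa<\infty$.

I instead start from an arbitrary mechanism and add the grand bundle at the highest price that attracts all types with $|z|\le\ell/2$. This costs almost nothing (Lemma A.4). The additional rent is of order $\varepsilon$ times a quantity that the Poincaré inequality controls by the gain in surplus.

The resulting mechanism differs from pure bundling at that price by a rent $w\ge0$ that vanishes near the origin. I match each type with $a>0$ to a type with $a<0$ that has lower valuations for all goods and lies closer to the origin. By incentive compatibility, the second type receives at least as much additional rent as the first, unless bundling excludes it. It also carries more weight. So only matches that end in the excluded region contribute, and they contribute $O(\ell^{-4}n^{-\kappa})$ at near-optimal bundle prices (Lemma A.5).

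## 5 Analysis of Lotteries and Deterministic Menus

For $\emptyset\ne B\subsetneq G$, let $A_B$ be the $2\times d$ matrix with rows $\mathbf 1^B$ and $\mathbf 1^{G\setminus B}$. Define

$$\kappa^{\rm mix}(m,J):=\min_B\ \kappa(A_Bm,\ A_BJA_B^\top),\qquad \kappa^{\rm mix}(\theta):=\kappa^{\rm mix}(\theta,I(\theta)^{-1}).$$

This is the smallest exponent among the two-good problems obtained by merging the goods into two groups.

**Theorem 2.** *Let Assumption 1 hold, and let $\theta\in\operatorname{int}\Theta$ have $\kappa(\theta)<\infty$.*

*(1) $\mathbb E_\theta[R^{\rm lot}_{x^n}-R^{\rm bd}_{x^n}]\asymp\mathbb E_\theta[R^{\rm SB}_{x^n}-R^{\rm bd}_{x^n}]$.*

*(2) For $i\in\{{\rm nest},{\rm mix}\}$, $\ \mathbb E_\theta[R^i_{x^n}-R^{\rm bd}_{x^n}]=n^{-\kappa^{\rm mix}(\theta)+o(1)}$.*

*(3) $\kappa(\theta)\le\kappa^{\rm mix}(\theta)<\infty$. The two exponents are equal if and only if $I(\theta)\theta$ has exactly two distinct entries.*

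A bundle $B$ offered next to $G$ sorts types only by $(\theta_B,\theta_{G\setminus B})$. A lottery can sort them by whichever combination of relative valuations best predicts $\theta_G$. With three or more goods, this combination need not correspond to a bundle.

## 6 Discussion

### 6.1 Role of the Assumptions

Assumption 2 only bounds the probability $\beta_n$ that the type lies within $C_1\varepsilon\ell$ of $\partial\Theta$. Without it, the ex-ante estimates (13) and (14) below hold with an additional error $O(\beta_n\sqrt{\ln n/n})$. In particular, the proof yields FII's first-order rates whenever $\partial\Theta$ has measure zero. I do not treat their extensions to costs, negative valuations or non-additive utilities.

### 6.2 Concluding Remarks

At interior types, the first-best gap depends on how uncertain the seller is about the value of the grand bundle. The bundling loss depends on how much of that uncertainty is explained by relative valuations, and this share enters the exponent.

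Three questions remain open: the leading constant in Theorem 1(1), the subpolynomial factor in Theorem 2(2), and the exact ex-ante order when $\underline\kappa\ge1$. Proposition 1 shows that the last of these cannot be read off from $\underline\kappa$ in the way it can when $\underline\kappa<1$.

## A Appendix: Main Proofs

Appendix A.1 proves Proposition 2 and its analog for deterministic menus. Appendix A.2 derives the theorems and the corollary. Appendix A.3 proves Proposition 1.

### A.1 Regular Beliefs

Let $Q$ be regular around $(m,J)$, with the notation of Section 4.2. All statements are for large $n$. The threshold for $n$, the positive constants $c,C$ (which may change from line to line) and the $O(\cdot)$ terms depend only on $\mathcal K,N,C_0$. Write $t_\pm:=\max\{\pm t,0\}$.

By compactness, $\cos\psi\ge c$. Since $K^2=4N$, the integral of $(1+|z|^2)\varphi$ over $D^c$ or $\partial D$ is $n^{-2N+o(1)}$. By (R1), $\ln(\rho/\varphi)$ varies by $O(\varepsilon\ell^3)$ on $D$. Both densities give $D$ mass $1-O(n^{-N})$, so

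$$\rho=(1+O(\varepsilon\ell^3))\,\varphi\quad\text{on }D. \tag{2}$$

#### A.1.1 Preliminaries for a Single Price

Fix $B\ne\emptyset$ and let $\sigma_B:=|J^{1/2}\mathbf 1^B|$. Let $\operatorname{rev}_B(\delta)$ be the revenue from offering only $B$ at price $m_B-\varepsilon\sigma_B\delta$. I call $\delta$ the *discount*. The first-best gap for one good with value $\mathcal N(\mu,s^2)$ is

$$L(\mu,s):=\min_\delta\{\mu\Phi(-\delta)+s\delta\Phi(\delta)\}. \tag{3}$$

**Lemma A.1.** *There is a constant $A$ such that:*

*(i) if $\ell/2\le\delta\le\ell-A/\ell$, then $\operatorname{rev}_B(\ell)-\operatorname{rev}_B(\delta)\ge c\,\ell^{-1}\exp(-\delta^2/2)$;*

*(ii) every optimal discount satisfies $|\delta-\ell|\le A/\ell$;*

*(iii) $\mathbb E_Q[\theta_B]-\max\operatorname{rev}_B=L(m_B,\varepsilon\sigma_B)+O(\varepsilon^2\ell^3)$;*

*(iv) $L(m_B,\varepsilon\sigma_B)=\varepsilon\sigma_B\big[\ell+\ell^{-1}\big(1+\ln\frac{m_B}{\sqrt{2\pi}\sigma_B}\big)+O(\ell^{-3})\big]$.*

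*Proof.* By (2) and (R2), the rejection probability is

$$\Phi(-\delta)(1+O(\varepsilon\ell^3))+O(n^{-N}), \tag{4}$$

uniformly in $\delta$. Recall that $\Phi(-\delta)=\delta^{-1}\varphi(\delta)(1+O(\delta^{-2}))$ as $\delta\to\infty$. Hence $\operatorname{rev}_B(\ell)\ge m_B-\varepsilon\sigma_B\ell-C\varepsilon/\ell$.

(i) Let $y:=\ell(\ell-\delta)\ge A$, so that $\exp(-\delta^2/2)\ge\varepsilon\exp(y/2)$. Then

$$\operatorname{rev}_B(\ell)-\operatorname{rev}_B(\delta)\ge c\,\ell^{-1}\exp(-\delta^2/2)-C(1+y)\varepsilon/\ell .$$

For large $A$, the second term is at most half of the first.

(ii) If $\delta>\ell+A/\ell$ and $A$ is large, the price itself is below $\operatorname{rev}_B(\ell)$. If $\delta<\ell/2$, the rejection probability exceeds $n^{-1/7}$. Since no buyer pays more than his value, revenue is then at most $(m_B+C\varepsilon\ell)(1-n^{-1/7})+Cn^{-N}$, which is below $\operatorname{rev}_B(\ell)$. Part (i) covers the remaining case.

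(iii) By (2) and (R2), $\mathbb E_Q[\theta_B]=m_B+O(\varepsilon^2\ell^3)$. Part (ii) applies to both $Q$ and $\mathcal N(m,J/n)$. For $|\delta-\ell|\le A/\ell$ we have $\Phi(-\delta)=O(\varepsilon/\ell)$, so by (4) their revenues differ by $O(\varepsilon^2\ell^2)$.

(iv) At $\delta=\ell+y/\ell$ with $y$ bounded, the objective in (3) equals

$$\varepsilon\sigma_B\ell+\frac\varepsilon\ell\Big(\sigma_By+\frac{m_B}{\sqrt{2\pi}}\exp(-y)\Big)+O(\varepsilon\ell^{-3}).$$

The bracket is minimized at $y=\ln(m_B/(\sqrt{2\pi}\sigma_B))$. ∎

#### A.1.2 Revenue as a Function of Rents

For a Lipschitz function $U$ of $z$, define the linear functional

$$\mathcal R(U):=\int_D\big[(V+\varepsilon z)\cdot\nabla U-\varepsilon U\big]\rho\,dz .$$

Let $\mathcal U$ be the set of finite functions on $\mathbb R^d$ of the form

$$U(z)=\max\Big\{0,\ \sup_j\,(J^{1/2}q_j\cdot z+u_j)\Big\},\qquad q_j\in[0,1]^d,\ u_j\in\mathbb R.$$

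Under any mechanism, the buyer's utility on $D$ is $\varepsilon U$ for some $U\in\mathcal U$. Almost everywhere on $D$ we have $\nabla U=J^{1/2}q$, so the bracket equals $\theta\cdot q-\varepsilon U$, the payment. By individual rationality and (R2), revenue is at most $\mathcal R(U)+Cn^{-N}$. For a menu with prices bounded by $C$, it equals $\mathcal R(U)+O(n^{-N})$.

Pure bundling with discount $\delta$ corresponds to $U_\delta:=\sigma(e\cdot z+\delta)_+$, and

$$\mathcal R(U_\delta)\le\max\{\operatorname{rev}_G(\delta),0\}\le R^{\rm bd}(Q). \tag{5}$$

**Lemma A.2.** *If $w\ge0$ is $C$-Lipschitz and $w(0)=0$, then*

$$\Big|\mathcal R(w)-|V|\int w\,a\,\varphi\Big|\le\frac{|V|}{\ell}\int w\varphi+O(n^{-N}).$$

*Proof.* By the divergence theorem, $\mathcal R(w)$ equals

$$\int_Dw\,\big[-(V+\varepsilon z)\cdot\nabla\ln\rho-(d+1)\varepsilon\big]\rho$$

plus an integral over $\partial D$. By (R1) and (2), the integrand is $w\,(|V|a+O(\varepsilon\ell^4))\varphi$. Since $w\le C|z|$, the boundary term and the Gaussian integral over $D^c$ are $O(n^{-N})$. ∎

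The following notation applies to any two-dimensional subspace $\Pi$ containing $e$. Write the projection of $v$ on $\Pi$ as $\gamma\hat v$, with $|\hat v|=1$ and $\gamma>0$. Let $\psi_\Pi$ be the angle between $\hat v$ and $e$, and let $\kappa_\Pi:=1/(2\sin^2\psi_\Pi)$. Then

$$\gamma\cos\psi_\Pi=\cos\psi, \tag{6}$$

so $\gamma\ge c$ and $\cos\psi_\Pi\ge c$. Choose a unit vector $v'\in\Pi$ orthogonal to $\hat v$, and hence to $v$, such that $e=\cos\psi_\Pi\,\hat v-\sin\psi_\Pi\,v'$. Put $\hat a:=\hat v\cdot z$. Under $\varphi$, the variable $a-\gamma\hat a$ is $\mathcal N(0,1-\gamma^2)$ and is independent of the projection of $z$ on $\Pi$.

#### A.1.3 The Gain from One Additional Option

**Lemma A.3.** *Let $\kappa_\Pi\le N-1$. Let $q\in[0,1]^d$ satisfy $J^{1/2}q=\omega\sigma e+\beta v'$, with $\omega$, $1-\omega$ and $\beta$ bounded below by a positive constant. Then adding $q$ at a suitable price to optimal pure bundling raises revenue by at least $c\,\ell^{-4}n^{-\kappa_\Pi}$.*

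*Proof.* Let $\delta$ be an optimal discount for $G$. For a constant $A'$ chosen below, put

$$b_0:=\frac{\delta+A'/\ell}{\sin\psi_\Pi},\qquad \xi:=e\cdot z+\delta,\qquad t:=v'\cdot z-b_0 .$$

By Lemma A.1(ii), $\ell/2\le b_0\le C\ell$. Price $q$ so that it gives utility $\varepsilon(\omega\sigma\xi+\beta t)$. This price is bounded, and $U$ rises by

$$w=\big(\beta t-\sigma\max\{(1-\omega)\xi,\,-\omega\xi\}\big)_+ .$$

Where $w>0$, we have $t>0$, $|\xi|\le Ct$ and $w\le Ct$. Also $\hat a\cos\psi_\Pi=A'/\ell+\xi+t\sin\psi_\Pi$. Since $w$ depends only on the projection of $z$ on $\Pi$,

$$\int w\Big(a-\frac1\ell\Big)\varphi=\int w\Big(\gamma\hat a-\frac1\ell\Big)\varphi\ \ge\ \frac{cA'-1}{\ell}\int w\varphi-C\int tw\varphi .$$

Use $(\xi,t)$ as coordinates on $\Pi$; the Jacobian is bounded above and below. First,

$$\int tw\varphi\le C\int_0^\infty t^3\exp(-(b_0+t)^2/2)\,dt\le C\ell^{-4}\exp(-b_0^2/2).$$

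Second, consider the region where $1/\ell\le t\le2/\ell$ and $|\xi|\le\beta t/(2\sigma)$. There $w\ge c/\ell$, $|\hat a|\le1$ and $(b_0+t)^2\le b_0^2+C$. Hence $\int w\varphi\ge c\,\ell^{-3}\exp(-b_0^2/2)$.

These constants do not depend on $A'$ once $n$ is large given $A'$. So for a large fixed $A'$, Lemma A.2 gives

$$\mathcal R(w)\ge c\,\ell^{-4}\exp(-b_0^2/2)-Cn^{-N}.$$

Finally, $b_0^2/2\le\kappa_\Pi\ln n+C$ by Lemma A.1(ii). The terms of order $n^{-N}$ are negligible because $\kappa_\Pi\le N-1$. ∎

#### A.1.4 Selling the Grand Bundle to Typical Types

The vector $J^{1/2}v=m/|V|$ is strictly positive. So there is a constant $c_1>0$ such that $J^{1/2}$ maps the cone

$$\mathcal C:=\{sv+y:\ y\perp v,\ |y|\le c_1s\}$$

into $\mathbb R^d_+$. For $U\in\mathcal U$, the function $U-\sigma e\cdot z$ is a supremum of affine functions with slopes $J^{1/2}(q-\mathbf 1)$. It is therefore nonincreasing in every direction in $\mathcal C$.

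**Lemma A.4.** *For each $U\in\mathcal U$ there is $\delta\ge\ell/2$ such that $\tilde U:=\max\{U,U_\delta\}$ equals $\sigma(e\cdot z+\delta)$ on $\{|z|\le\ell/2\}$, and $\mathcal R(\tilde U)\ge\mathcal R(U)-n^{-N}$.*

*Proof.* Let $\sigma\delta$ be the maximum of $U-\sigma e\cdot z$ over $|z|\le\ell/2$, attained at $z_0$. Evaluating at $z=-\ell e/2$ gives $\delta\ge\ell/2$. The first claim follows.

Put $\zeta:=\tilde U-U=(\sigma(e\cdot z+\delta)-U)_+$. This function is nondecreasing along $\mathcal C$ and vanishes at $z_0$, so it vanishes on $z_0-\mathcal C$. That set contains a unit ball within distance $\ell/2+C$ of the origin. Its Gaussian measure is therefore at least $n^{-1/4}$.

For independent standard normal vectors $Z,Z'$ and Lipschitz $\zeta$, the Maurey–Pisier inequality (Pisier 1986) states that

$$\mathbb E|\zeta(Z)-\zeta(Z')|\le\sqrt{\pi/2}\ \mathbb E|\nabla\zeta(Z)|.$$

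Restricting the left side to the event $\zeta(Z')=0$ gives $\int\zeta\varphi\le2n^{1/4}\int|\nabla\zeta|\varphi$.

Almost everywhere, $\nabla\zeta=J^{1/2}(\mathbf 1-q)$ for some $q\in[0,1]^d$. On $D$ we have $\theta\ge m/2$, so

$$(V+\varepsilon z)\cdot\nabla\zeta=\theta\cdot(\mathbf 1-q)\ge c|\nabla\zeta|.$$

Using (2),

$$\mathcal R(\zeta)\ge c\int_D|\nabla\zeta|\varphi-2\varepsilon\int\zeta\varphi\ge(c-4n^{-1/4})\int_D|\nabla\zeta|\varphi-C\int_{D^c}\varphi\ge-n^{-N}.\qquad∎$$

#### A.1.5 The Transport Bound

The next lemma uses only the objects in its statement and the constants $c_1$ and $K$. It therefore also holds on a plane $\Pi$, with $\hat v$ and $\psi_\Pi$ in place of $v$ and $\psi$. Put

$$\tau:=\max\{\sin\psi,\ (2N-2)^{-1/2}\},$$

so that $1/(2\tau^2)=\min\{\kappa,N-1\}$ and $\tau\le1-c$.

**Lemma A.5.** *Let $\delta\ge\ell/2$. Let $W$ be $C$-Lipschitz, nonincreasing along $\mathcal C$, and zero on $\{|z|\le\ell/2\}$. Suppose that $w:=W-\sigma(e\cdot z+\delta)_-$ is nonnegative. For each constant $M\ge1$ there is a constant $k$ such that, for bounded $\eta\ge0$,*

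$$\int w\,\big[M(a+\eta)_+-(a+\eta)_-\big]\varphi\le C\ell^{-4}\exp\Big(-\frac{(\delta-\eta-k/\ell)^2}{2\tau^2}\Big)+Cn^{-N}.$$

*Proof.* Write $z=av+y$ with $y\perp v$. Put $t:=a+\eta$ and $s:=t+k/\ell$.

Suppose $t>0$ and $|y|\le\ell/4$. If $a\ge0$, then $0\le w(z)\le W(z)\le W(y)=0$. If $a<0$, then $|z|\le\ell/2$, and again $w(z)=0$. So, up to $O(n^{-N})$, the positive part of the integral is $M\int_Ew\,t\,\varphi$, where

$$E:=\{z:\ |z|\le K\ell,\ t>0,\ |y|>\ell/4\}.$$

Let $c_2:=\min\{c_1,1/4\}/K$ and $\alpha:=c_2/8$. Define on $E$

$$Tz:=-\Big(\eta+\alpha t+\frac k\ell\Big)v+\Big(1-\frac{c_2s}{\ell}\Big)y .$$

*Step 1: the image carries more weight.* On $E$ we have $s\le2K\ell$, so $c_2s/\ell\le1/2$. Hence $T$ is injective, with $|\det DT|\ge\alpha2^{1-d}$. Moreover,

$$|z|^2-|Tz|^2\ \ge\ \frac{c_2s}{\ell}|y|^2+(t-\eta)^2-(s+\eta)^2\ \ge\ \frac{c_2s\ell}{16}-2s\Big(2\eta+\frac k\ell\Big)\ \ge\ \frac{c_2s\ell}{20}\ \ge\ \frac{c_2k}{20}.$$

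At the point $Tz$, the weight $(a+\eta)_-$ is at least $\alpha t$. Choose $k$ so that $\alpha^22^{1-d}\exp(c_2k/40)\ge M$. Since $w\ge0$, a change of variables gives

$$\int w\,(a+\eta)_-\,\varphi\ \ge\ M\int_Ew(Tz)\,t\,\varphi(z)\,dz. \tag{7}$$

*Step 2: the image receives at least as much rent, unless it is excluded.* We have

$$z-Tz=(s+\alpha t)v+(c_2s/\ell)y.$$

This lies in $\mathcal C$ because $c_2|y|/\ell\le c_1$. Thus

$$w(z)\le W(z)\le W(Tz)=w(Tz)+\sigma(-e\cdot Tz-\delta)_+ .$$

Together with (7), this bounds the integral in the lemma by

$$M\sigma\int_E(-e\cdot Tz-\delta)_+\,t\,\varphi(z)\,dz+Cn^{-N}. \tag{8}$$

*Step 3: excluded images are rare.* Write $e=\cos\psi\,v-\sin\psi\,v'$ with $v'\perp v$ a unit vector. Put $b:=v'\cdot z$ and $\delta':=\delta-\eta-k/\ell\ge\ell/4$. Then

$$-e\cdot Tz-\delta\le-\delta'+\alpha t+\tau\Big(1-\frac{c_2t}\ell\Big)b_+ .$$

On $E$ we have $\alpha t\le\ell/16$, so $\delta'-\alpha t\ge\ell/4$. If the left side is positive, it follows that $\tau b\ge\ell/4$. Then $\tau bc_2t/\ell\ge2\alpha t$, and so

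$$(-e\cdot Tz-\delta)_+\le(\tau b-\delta'-\alpha t)_+ .$$

Bound the density of $a$ by $1$ and integrate out all coordinates except $t$ and $b$. The integral in (8) is at most

$$\iint_{t>0}(\tau b-\delta'-\alpha t)_+\,t\,\varphi(b)\,dt\,db=\frac1{6\alpha^2}\int(\tau b-\delta')_+^3\,\varphi(b)\,db\le\frac{C}{\delta'^4}\exp\Big(-\frac{\delta'^2}{2\tau^2}\Big).$$

The last step uses $\varphi(\delta'/\tau+u)\le\exp(-\delta'^2/(2\tau^2)-u\delta'/\tau)$. ∎

#### A.1.6 Proof of Proposition 2

*Lower bound.* Let $\Pi$ be the span of $e$ and $v$, so $\kappa_\Pi=\kappa$. For a small constant $\beta>0$, the vector $q:=\frac12\mathbf 1+\beta J^{-1/2}v'$ lies in $[0,1]^d$. Lemma A.3 applies with $\omega=1/2$.

*Upper bound.* Take $U\in\mathcal U$, and let $\delta$ and $\tilde U$ be as in Lemma A.4. Then $W:=\tilde U-\sigma(e\cdot z+\delta)$ and $w:=\tilde U-U_\delta$ satisfy the hypotheses of Lemma A.5. Apply Lemma A.2, and then Lemma A.5 with $M=1$ and $\eta=1/\ell$. This gives

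$$\mathcal R(U)\le\mathcal R(U_\delta)+C\ell^{-4}\exp\Big(-\frac{(\delta-\eta')^2}{2\tau^2}\Big)+Cn^{-N}, \tag{9}$$

with $\eta'=O(1/\ell)$.

If $\delta\ge\ell-A/\ell$, the middle term is at most $C\ell^{-4}n^{-1/(2\tau^2)}$, and (5) gives the claim.

Otherwise $\ell/2\le\delta<\ell-A/\ell$. Since $\tau\le1-c$ and $\eta'$ is bounded, the middle term is at most $n^{-c}\exp(-\delta^2/2)$. By Lemma A.1(i), this is less than $R^{\rm bd}(Q)-\operatorname{rev}_G(\delta)$. So by (5), $\mathcal R(U)\le R^{\rm bd}(Q)+Cn^{-N}$. ∎

#### A.1.7 Deterministic Menus

For $\emptyset\ne B\subsetneq G$, let $\Pi_B$ be the span of $J^{1/2}\mathbf 1^B$ and $J^{1/2}\mathbf 1^{G\setminus B}$. It contains $e$. The projection of $V$ on $\Pi_B$ has squared length $A_Bm\cdot(A_BJA_B^\top)^{-1}A_Bm$. By (6), therefore,

$$\kappa_{\Pi_B}=\kappa(A_Bm,\ A_BJA_B^\top). \tag{10}$$

**Proposition A.1.** *With $\kappa^{\rm mix}=\kappa^{\rm mix}(m,J)$,*

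$$R^{\rm mix}(Q)-R^{\rm bd}(Q)\le\exp(C\ell)\,n^{-\min\{\kappa^{\rm mix},N-1\}}.$$

*If $\kappa^{\rm mix}\le N-1$, then $R^{\rm nest}(Q)-R^{\rm bd}(Q)\ge c\,\ell^{-4}n^{-\kappa^{\rm mix}}$.*

*Proof. Lower bound.* Take a minimizing $B$, and write $J^{1/2}\mathbf 1^B=\omega\sigma e+\beta v'$ in $\Pi_B$. The inner product with $V$ gives $\omega=m_B/m_G\in[c,1-c]$. Also $|\beta|=|J^{1/2}(\mathbf 1^B-\omega\mathbf 1)|\ge c$. Replacing $B$ by its complement turns $(\omega,\beta)$ into $(1-\omega,-\beta)$. So we may take $\beta>0$ and apply Lemma A.3.

*Upper bound.* Apply Lemma A.4 to a deterministic menu. Let $U^B$ be the affine function associated with bundle $B$. Since $U^G\le\sigma(e\cdot z+\delta)$, we have

$$w:=\tilde U-U_\delta=\max_Bw_B,\qquad w_B:=(U^B-U_\delta)_+ .$$

Here $B$ ranges over nonempty proper subsets of $G$, with $w_B:=0$ if $B$ is not offered. Let $M:=2^d$, so that $M^{-1}\sum_Bw_B\le w\le\sum_Bw_B$. By Lemma A.2,

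$$\mathcal R(w)\le\frac{|V|}M\sum_B\int w_B\big[M(a+1)_+-(a+1)_-\big]\varphi+Cn^{-N}.$$

Each $w_B$ depends only on the projection of $z$ on $\Pi_B$. The bracket equals $(a+1)+(M-1)(a+1)_+$. Its expectation given that projection is at most

$$\gamma\hat a+1+(M-1)(\gamma\hat a_++2)\ \le\ \gamma\big[M(\hat a+\eta)_+-(\hat a+\eta)_-\big],\qquad \eta:=2M/\gamma .$$

I now apply Lemma A.5 on $\Pi_B$ to $W_B:=w_B+\sigma(e\cdot z+\delta)_-$. This function vanishes for $|z|\le\ell/2$. It equals $\max\{U^B,U_\delta\}-\sigma(e\cdot z+\delta)$, so it is nonincreasing along $\mathcal C$. Each vector $s\hat v+y$ in the corresponding cone in $\Pi_B$ is the projection of $(s/\gamma)v+y\in\mathcal C$. Hence $W_B$ is nonincreasing along that cone as well.

Summing over $B$ yields (9), now with $\eta'=O(1)$ and $1/(2\tau^2)=\min\{\kappa^{\rm mix},N-1\}$. If $\delta\ge\ell-A/\ell$, the middle term of (9) is at most $\exp(C\ell)n^{-1/(2\tau^2)}$. The other case is unchanged. ∎

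### A.2 Proofs of Theorems 1 and 2

Constants may now depend on the environment and on $N$, but not on $\theta$.

#### A.2.1 Proof of Lemma 1

By Scheffé's lemma, $P_\theta$ is continuous in total variation. Hence $I(\theta)$ is continuous, and its eigenvalues on $\Theta$ are at least some $\iota>0$. Let $H$ bound the operator norm and the Lipschitz constant of $\nabla^2_\theta\ln f$. Fix $r\le\iota/(8H)$ so small that Assumption 1.2 holds on the $2r$-neighborhood of $\Theta$. Let $\mathcal K$ be a small compact neighborhood of $\{(\theta,I(\theta)^{-1}):\theta\in\Theta\}$.

Fix the true type $\theta$. Let

$$\Lambda(\theta'):=\prod_i\frac{f(x_i,\theta')}{f(x_i,\theta)},\qquad \bar s:=n^{-1}\nabla\ln\Lambda(\theta),\qquad F:=\{\theta'\in\Theta:|\theta'-\theta|\ge r\}.$$

I claim that, with probability at least $1-n^{-N}$,

$$|\bar s|\le C\varepsilon\ell,\qquad \|n^{-1}\nabla^2\ln\Lambda(\theta)+I(\theta)\|\le C\varepsilon\ell,\qquad \sup_F\Lambda\le\exp(-cn). \tag{11}$$

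For $|u|\le r$, Taylor's theorem and $\int f(x,\theta+u)\,dx=1$ give

$$\mathbb E_\theta\exp(u\cdot\nabla\ln f(x,\theta))\le\exp(H|u|^2/2).$$

The first bound in (11) follows by Chernoff's method. The second follows from Hoeffding's inequality.

The third uses the classical device of bounding $\sqrt\Lambda$ (see Ibragimov and Has'minskii 1981). Let $F'$ be the $\varepsilon$-neighborhood of $F$. The affinity $\int\sqrt{f(x,\theta)f(x,\theta')}\,dx$ is continuous, and is below $1$ for distinct types in $\Theta$. By compactness, $\mathbb E_\theta\sqrt{\Lambda(\theta')}\le\exp(-cn)$ on $F'$ for large $n$. For $\theta'\in F$, the average of $\ln\Lambda$ over the $\varepsilon$-ball around $\theta'$ is at least $\ln\Lambda(\theta')-H/2$. Jensen's inequality then gives

$$\sup_F\sqrt\Lambda\le Cn^{d/2}\int_{F'}\sqrt\Lambda .$$

Markov's inequality completes the proof of (11).

Now assume (11). For $|\theta'-\theta|\le r$,

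$$\|n^{-1}\nabla^2\ln\Lambda(\theta')+I(\theta)\|\le C\varepsilon\ell+H|\theta'-\theta|,\qquad\text{so}\qquad \nabla^2\ln\Lambda(\theta')\preceq-\tfrac34nI(\theta). \tag{12}$$

(a) A maximizer $\hat\theta$ has $\Lambda(\hat\theta)\ge1$, so $\hat\theta\notin F$. By (12), $0\le|\bar s||\hat\theta-\theta|-c|\hat\theta-\theta|^2$. Thus $|\hat\theta-\theta|\le C\varepsilon\ell$.

(b) Put $J:=I(\theta)^{-1}$ and $m:=\theta+J\bar s$, and write $\theta'=m+\varepsilon J^{1/2}z$. Choose $C_1$ so large that (a) holds and that $z\in D$ implies $|\theta'-\theta|\le C_1\varepsilon\ell$. Under the hypothesis of (b), these $\theta'$ lie in $\Theta$. By (12), they satisfy

$$\nabla\ln\Lambda(\theta')=-nI(\theta)(\theta'-m)+O(\ell^2).$$

The posterior is proportional to $h\Lambda$, and $\ln h$ is Lipschitz. Multiplying by $\varepsilon J^{1/2}$ therefore gives (R1). In particular, $\rho(0)\le C$.

Expanding around $m$ and using (12), we get for $|\theta'-\theta|\le r$

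$$\ln\Lambda(\theta')-\ln\Lambda(m)\le C\varepsilon\ell^2|z|-\tfrac38|z|^2\le1-\tfrac13|z|^2 .$$

Hence $\rho(z)\le C\exp(-|z|^2/3)$ there, which integrates to $n^{-4N/3+o(1)}$ over $D^c$. Taking $\theta'=\theta$ shows that $\ln\Lambda(m)\ge-1$. So $\rho\le C\exp(-cn)$ on the set corresponding to $F$, which has volume $O(n^{d/2})$. As $\Theta$ is bounded, (R2) follows. ∎

#### A.2.2 Conditional Payoffs

The functions $\min\{\kappa,N-1\}$ and $\min\{\kappa^{\rm mix},N-1\}$ are Lipschitz on $\mathcal K$. Replacing $m$ by $\theta$ therefore changes the bounds in Propositions 2 and A.1 by a factor $1+O(\varepsilon\ell^3)$. All revenue differences in question are nonnegative and bounded, so the exceptional event in Lemma 1 contributes $O(n^{-N})$.

Now fix $\theta\in\operatorname{int}\Theta$. Taking $N$ to exceed the relevant exponent by $2$ proves Theorem 1(1) and Theorem 2(1)–(2). When $\kappa(\theta)=\infty$, take $N$ arbitrarily large.

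It remains to prove Theorem 2(3), which includes the finiteness of $\kappa^{\rm mix}(\theta)$. Take $(m,J)=(\theta,I(\theta)^{-1})$ and use (10). By (6), $\kappa_{\Pi_B}\ge\kappa$, with equality if and only if $v\in\Pi_B$. This means that $J^{-1}m$ is constant on $B$ and on $G\setminus B$. It is not constant on $G$, since $\kappa<\infty$.

Finally, if every $\kappa_{\Pi_B}$ were infinite, then $v-(v\cdot e)e$ would be orthogonal to every $\Pi_B$. These planes span $\mathbb R^d$, so $v=e$, contradicting $\kappa<\infty$. ∎

#### A.2.3 Completing the Proof of Theorem 1

Take $N=3$. Call $\theta$ a *boundary type* if $\operatorname{dist}(\theta,\partial\Theta)\le C_1\varepsilon\ell$. By Assumption 2, such types have probability $O(\varepsilon\ell)$. Let $Y^B$ be $\mathbb E[\theta_B\mid x^n]$ minus the optimal revenue from a single price for $B$. Then $0\le R^{\rm SB}_{x^n}-R^{\rm bd}_{x^n}\le Y^G$.

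*Boundary types.* Let $\hat\theta$ be a measurable maximizer of the likelihood over $\Theta$. The price $\hat\theta_B-\sqrt d\,C_1\varepsilon\ell$ shows that

$$Y^B\le C\varepsilon\ell+C\,\mathbb P\big(|\theta-\hat\theta|>C_1\varepsilon\ell\mid x^n\big).$$

By Lemma 1(a), the last probability has expectation at most $n^{-3}$. So boundary types contribute $O(\varepsilon^2\ell^2)$ to $\mathbb E[Y^B]$.

*Part 2.* For all other types, the argument in Appendix A.2.2 gives, uniformly,

$$c\,\ell^{-4}n^{-\kappa(\theta)}-Cn^{-3/2}\le\mathbb E_\theta[R^{\rm SB}_{x^n}-R^{\rm bd}_{x^n}]\le C\ell^{-4}n^{-\kappa(\theta)}+Cn^{-2}.$$

(The lower bound is trivial if $\kappa(\theta)>3/2$.) Since $\kappa>1/2$, boundary types contribute $O(\varepsilon^2\ell)$ to $\mathbb E[n^{-\kappa(\theta)}]$. Therefore

$$c\,\ell^{-4}\,\mathbb E[n^{-\kappa(\theta)}]-C\varepsilon^2\le R^{\rm SB}_n-R^{\rm bd}_n\le C\ell^{-4}\,\mathbb E[n^{-\kappa(\theta)}]+C\varepsilon^2\ell^2. \tag{13}$$

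If $\underline\kappa\ge1$, the right side is $O(\varepsilon^2\ell^2)$. If $\underline\kappa<1$, then $\mathbb E[n^{-\kappa(\theta)}]=n^{-\underline\kappa+o(1)}$, because $\kappa$ is continuous and $\Theta$ is the support of the prior. The error terms in (13) are then negligible.

*Part 3.* For non-boundary types, Lemma 1(b) and Lemma A.1(iii) give $Y^B=L(m_B,\varepsilon\lambda^B(\theta))+O(\varepsilon^2\ell^3)$ outside the exceptional event. Replacing $m_B$ by $\theta_B$ changes $L$ by $O(\varepsilon^2)$, because $\Phi(-\delta)=O(\varepsilon/\ell)$ at the minimizers of (3). Adding the boundary types,

$$\mathbb E[Y^B]=\mathbb E\big[L(\theta_B,\varepsilon\lambda^B(\theta))\big]+O(\varepsilon^2\ell^3). \tag{14}$$

Now $R^{\rm FB}-R^{\rm bd}_n=\mathbb E[Y^G]$ and $R^{\rm FB}-R^{\rm sep}_n=\sum_g\mathbb E[Y^{\{g\}}]$. Lemma A.1(iv) gives both expansions. The expansion for $R^{\rm SB}_n$ follows from (13) and $\underline\kappa>1/2$. ∎

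#### A.2.4 Proof of Corollary 1

Let $s>s'$, and let $\delta,\delta'$ be the corresponding minimizers in (3). Using each in the other problem gives

$$(s-s')\,\delta\Phi(\delta)\le L(\mu,s)-L(\mu,s')\le(s-s')\,\delta'\Phi(\delta').$$

By Lemma A.1(ii), it follows that

$$L\Big(\theta_G,\frac{\lambda^G(\theta)}{\sqrt n}\Big)-L\Big(\theta_G,\frac{\lambda^G(\theta)}{\sqrt{n+k}}\Big)\asymp k\,\ell\,n^{-3/2},$$

uniformly in $\theta$ and $1\le k\le n$. Comparing the case $k=1$ with Proposition 2 proves part 2.

By (14), $R^{\rm bd}_{n+k}-R^{\rm bd}_n$ lies between $ck\ell n^{-3/2}-C\ell^3/n$ and $Ck\ell n^{-3/2}+C\ell^3/n$. Comparing this with Theorem 1(2) proves part 1. ∎

### A.3 Proof of Proposition 1

Let signals be $\mathcal N(\theta,\mathrm{Id})$ in $\mathbb R^2$, and let $\nu:=(2,-1)/\sqrt5$. Let the prior be uniform on a small square $\Theta\subset\{\nu\cdot\theta\ge-1/\sqrt5\}$. One side of the square is centered at $(1,3)$ and lies on the line $\nu\cdot\theta=-1/\sqrt5$. Both assumptions hold. Since $\kappa(\theta)=5/2$ at $\theta=(1,3)$, we have $\underline\kappa>2$ if the square is small.

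With probability at least $c\varepsilon$, the sample mean $m$ lies in $\Theta$ and within $\varepsilon$ of the middle half of that side. It suffices to show that the bundling loss is then at least $c\varepsilon/\ell^2$.

Put $z:=(\theta-m)/\varepsilon$, $\sigma:=\sqrt2$ and $e:=(1,1)/\sqrt2$. On the rescaled square, the posterior density $\rho$ of $z$ is $\varphi$ times a constant in $[1,3]$. Within distance $c/\varepsilon$ of the origin, this square coincides with a half-plane $\{\nu\cdot z\ge-t\}$, where $t\in[0,1]$.

*The optimal bundle price.* The discount $\ell$ earns at least $m_G-C\varepsilon\ell$. So an optimal discount satisfies $\delta\le C\ell$. It also tends to infinity uniformly, because discounts that are bounded above are rejected with probability bounded away from zero.

Let $z_0$ solve $\nu\cdot z_0=-t$ and $e\cdot z_0=-\delta$, so $|z_0|\le C\ell$. The marginal buyers form a segment that starts at $z_0$ and has direction $e^\perp:=(1,-1)/\sqrt2$. We have $e^\perp\cdot z_0=(\delta-\sqrt{10}\,t)/3>0$. Hence the density of $e\cdot z$ at $-\delta$ is at most $C\rho(z_0)$. The first-order condition for $\delta$ shows that this density is at least $c\varepsilon$. Thus $\rho(z_0)\ge c\varepsilon$.

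*An improvement.* Let $r:=c_0/\ell$ with $0<c_0\le1$. Add the lottery $q:=(\mathbf 1-\nu)/2\in[0,1]^2$, priced so that utility rises by $\varepsilon w$, where

$$w:=\tfrac12\big(r-\nu\cdot(z-z_0)-\sigma|e\cdot(z-z_0)|\big)_+ .$$

Within the square, $w$ is supported on a triangle of diameter $O(r)$ whose base lies on the boundary. On this triangle, $\rho$ is within a constant factor of $\rho(z_0)$. By the divergence theorem, revenue changes by

$$\int_{\rm base}w\,(-\nu\cdot\theta)\,\rho+\int w\,(\theta\cdot z-3\varepsilon)\,\rho\ \ge\ (c\,r^2-C\ell r^3)\,\rho(z_0),$$

since $-\nu\cdot\theta=1/\sqrt5$ on the base. For a small fixed $c_0$, this is at least a positive constant times $\varepsilon/\ell^2$. ∎
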